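# Rational graph neural networks need a round trip

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU Graph Neural Network (GNN) expresses any query of graded modal logic (GC2) of modal depth $d$ in $d$ iterations. We prove that for rational activations without real poles, the exact worst-case number of iterations is $2d-1$. The lower bound holds on unicolored trees, for all widths, degrees and real weights. For $d=2$, the hard query is the one that [Kha23] states to be inexpressible by rational GNNs. That statement is true for two iterations and false for three. We also prove a gap theorem: carrying the answer to any satisfiable GC2 query over a distance $m$ takes either $m+O(1)$ or $2m+O(1)$ iterations, and a pumping condition determines which. Finally, some queries of modal depth $d$ need width exponential in the bit length of a counting threshold with $2d-2$ iterations, but width independent of that threshold with $2d-1$.

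## 1. Introduction

Graph Neural Networks (GNNs) compute a vector at each vertex of a graph by repeatedly summing the vectors of its neighbors and applying a neural network. Two basic design choices are the activation function and the number of iterations. This article shows that the first can force a factor of two in the second.

The expressivity of GNNs is usually measured in one of two ways. The first asks which vertices can be told apart. The answer is governed by color refinement [MRF+19, XHLJ19], and for networks of bounded size it depends on the activation [KB23].

The second asks which queries a single network decides on all graphs. Barceló et al. [BKM+20] proved that ReLU GNNs express all of GC2 in this uniform sense, and Grohe [Gro21] asked about other activations. Khalife [Kha23] considered rational activations without real poles, which are efficient approximators in feedforward networks [BNT20]. He showed that they express a fragment RGC2, and stated that they cannot express "every neighbor has degree at least 2". Khalife and Tonelli-Cueto [KT25] proved this query inexpressible for a class of bounded activations that includes the sigmoid. Other work separates ReLU from eventually constant activations [BLT26, BGL+26]; see [KL26] for a survey.

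These results concern whether a query can be expressed at all. The depth–width trade-offs of Loukas [Lou20] are quantitative, but they rely on messages of limited bit length. For a GC2 query that a class of GNNs does express, with arbitrary networks as combination functions, we know of no lower bound on the number of iterations beyond the modal depth. We therefore ask: *how many iterations does a rational GNN need for a query of modal depth $d$?*

**Main contributions.** The answer is $2d-1$ (Theorem 3.2). A vertex of large degree adds up the errors of its neighbors, so the precision needed far from it depends on its degree. We prove that rational functions cannot supply this precision after the fact. The degree must travel outwards before the answer can travel back. The matching upper bound shows that the main theorem of [Kha23] does not hold as stated, and Remark 3.4 locates the error.

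We then determine which queries suffer this slowdown when their answer is carried along a path, and show that no intermediate speed occurs (Theorem 3.6). Even the queries that travel at full speed can need exponential width unless there is time for the round trip (Theorem 3.7).

Treating the multiplicities in a family of graphs as algebraic variables is a form of the polynomial method [MP69]. It is used for GNNs in [KB23, Kha23, GR24], and [BGL+26] also argues through the signs of leading terms. Our new tool is an exchange lemma that controls denominators uniformly over all feedback from the root (Lemma 4.1). Our constructions borrow from [Kha23] the polynomial $X(X-1)\cdots(X-K+1)$ and the encoding of truth values as zero or positive. Replacing Boolean tests by rational approximations is a classical device [BRS95].

Section 2 gives the definitions and Section 3 the statements. Section 4 proves the lower bounds and Section 5 the upper bounds. Section 6 lists open questions, and Appendix A proves an algebraic lemma used in Section 5.

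## 2. Preliminaries

### 2.1. Graph Neural Networks

Graphs are finite, simple and undirected, and each vertex has one color from a fixed finite palette. All trees are rooted. The *branches* of a tree are the subtrees at the children of its root.

A map on $\mathbb R^n$ is *regular* if it has the form $P/q$, where $P$ is a polynomial map and $q$ is a polynomial that is positive on $\mathbb R^n$. Regular maps are closed under sums, products and composition. A regular function that vanishes on a product of $n$ infinite sets is zero.

**Definition 2.1.** A GNN with $T\ge1$ iterations computes embeddings $\xi^t(v)\in\mathbb R^{n_t}$, with $n_T=1$. It starts from the indicator vector $\xi^0(v)=e_c$ of the color $c$ of $v$, and sets
$$\xi^{t+1}(v)=\mathsf{comb}_t\Big(\xi^t(v),\sum_{w\in N(v)}\xi^t(w)\Big),$$
where each $\mathsf{comb}_t$ is a feedforward network with real weights. The GNN is *rational* if all activations are rational functions without real poles, and *polynomial* if they are polynomials. Its *total width* is $W=n_0+\dots+n_{T-1}$.

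The combination functions of a rational GNN are regular. Our lower bounds on iterations and width use nothing else about them.

### 2.2. Logical background

We write GC2 in modal notation. Formulas are built from $\top$ and the colors using $\neg$, $\wedge$ and $\Diamond_{\ge K}$, where $\Diamond_{\ge K}\phi$ says that at least $K\ge1$ neighbors satisfy $\phi$. Put $\Diamond=\Diamond_{\ge1}$ and $\Box=\neg\Diamond\neg$. The *modal depth* is the nesting depth of the operators $\Diamond_{\ge K}$. A tree satisfies a formula if its root does.

**Definition 2.2 ([Gro21]).** A GNN *expresses* a query $Q$ if there is $\epsilon<1/2$ such that, in every graph, $\xi^T(v)\ge1-\epsilon$ when $v$ satisfies $Q$, and $\xi^T(v)\le\epsilon$ otherwise.

The *decision* at $v$ is the truth value of $\xi^T(v)>1/2$. Our lower bounds only assume that decisions are correct, so they do not depend on the margin.

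## 3. Uniform expressivity and the number of iterations

The benchmark is the following theorem. The iteration count comes from evaluating the Boolean connectives inside the combination networks.

**Theorem 3.1 ([BKM+20, Gro21]).** *Every GC2 query of modal depth $d\ge1$ is expressed by a ReLU GNN with $d$ iterations, whose size does not depend on the counting thresholds.*

Let
$$Q_d:=\Box^{\,d-1}\,\Diamond_{\ge2}\top .$$
This query has modal depth $d$. It says that every walk of length $d-1$ from the current vertex ends at a vertex of degree at least 2.

**Theorem 3.2.**

1. *For $d\ge2$, no rational GNN with at most $2d-2$ iterations expresses $Q_d$, even on unicolored trees.*
2. *Every GC2 query of modal depth $d\ge1$ is expressed by a GNN with $2d-1$ iterations and activation $\sigma(x)=x^3+1/(1+x^2)$.*

**Example 3.3.** The query used in [Kha23] is $Q_2$. In three iterations, compute
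$$b(v)=\sum_{w\in N(v)}\deg w,\qquad y(v)=\frac1{1+4\,b(v)^2(\deg v-1)^2},\qquad \xi(v)=1-\sum_{w\in N(v)}y(w).$$
If $v$ has a neighbor of degree 1, then $\xi(v)\le0$. Otherwise every neighbor $w$ has $b(w)\ge\deg v$ and $y(w)\le1/(4(\deg v)^2)$, so $\xi(v)\ge3/4$.

**Remark 3.4.** The degree-boundedness step in [Kha23, Section 4] assumes that a sum of $m$ fractions of bounded degree has degree bounded independently of $m$. This fails for $\sum_{i\le m}1/(1+k_i^2)$. The conclusion drawn there remains true for polynomial GNNs (Proposition 4.3) and for directed graphs (Remark 4.5).

To see which queries cause the slowdown, add a new color $\mathsf{Wire}$. Given a query $\psi$ over the old colors, let $\psi^{[0]}$ say that the vertex is not a wire vertex and satisfies $\psi$ once all wire vertices are deleted. Put
$$\psi^{[m+1]}:=\mathsf{Wire}\wedge\Diamond\psi^{[m]}.$$
This is the one-hop operator that generates RGC2 in [Kha23], restricted to a dedicated color. If $\psi$ has modal depth $h$, then $\psi^{[m]}$ is a GC2 query of modal depth $m+h$.

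**Definition 3.5.** A *pumping family* $(\tau(k))_{k\ge0}$ is obtained from a tree $\tau(0)$ by attaching $k$ copies of a fixed tree below a fixed vertex. A query $\psi$ is *persistent* if, for every pumping family in which $\tau(0)$ satisfies $\psi$, the tree $\tau(k)$ satisfies $\psi$ for all large $k$.

For example, negation-free queries and "the degree is not 1" are persistent, while "the degree is at most $p$" is not.

**Theorem 3.6.** *Let $\psi$ be a GC2 query of modal depth $h$, and let $m\ge1$.*

1. *If $\psi$ is persistent, a polynomial GNN with $m+h$ iterations expresses $\psi^{[m]}$.*
2. *Otherwise, every rational GNN expressing $\psi^{[m]}$ has at least $2m+1$ iterations, and no polynomial GNN expresses it.*

By Theorem 3.2, $2m+2h-1$ iterations always suffice. By locality, $m$ are needed if $\psi$ is satisfiable. The optimum is therefore $m+O(1)$ or $2m+O(1)$. In particular, if a rational GNN achieves $2m$ iterations for a single $m$, then polynomial GNNs achieve $m+h$ for every $m$.

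The independence from thresholds in Theorem 3.1 also fails for rational GNNs.

**Theorem 3.7.** *Let $K\ge2$.*

1. *Let $m\ge1$. The query $(\Diamond_{\ge K}\Diamond_{\ge2}\top)^{[m]}$ has modal depth $d=m+2$. Every rational GNN expressing it with at most $2d-2$ iterations has total width at least $K/2$. Total width $K+2d$ suffices with $d$ iterations, and total width $O(d^2)$, independent of $K$, suffices with $2d-1$.*
2. *Suppose a rational GNN with any number $T$ of iterations expresses the RGC2 query $\Diamond\Diamond_{\ge K}\top$. If it has $\nu$ hidden neurons over all iterations, and the numerators and denominators of its activations have degree at most $\delta$, then $T(\delta+1)^{2\nu}\ge K-1$.*

## 4. Rational GNNs need a round trip

**Overview.** We use trees whose root has many branches. Lemma 4.1 gives conditions under which one exceptional branch can be traded for a bounded change in the multiplicities of the others. Lemma 4.2 shows that, without time for a round trip, the far end of a branch acts only through a vector that the root cannot influence. It then suffices to show that the vectors of positive and negative instances satisfy the same polynomial equations.

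Fix a rational GNN. The *history* of a vertex is $(\xi^0,\dots,\xi^{T-1})\in\mathbb R^W$, which has one block for each time. Let $\Gamma_c(y)$ be the history of a vertex of color $c$ that receives the sums $y=(y_0,\dots,y_{T-1})$. The map $\Gamma_c$ is regular, and its block $t$ depends only on $y_0,\dots,y_{t-1}$. The output of the vertex is also a regular function of $y$.

Given a tree $\beta$ and $s\in\mathbb R^W$, give the root of $\beta$ a parent whose history is prescribed to be $s$. Let $F(\beta,s)$ be the resulting history of the root of $\beta$. If that root has color $c$ and carries $u_i$ copies of the branch $\beta_i$, then $F(\beta,s)$ is the unique solution $x$ of
$$x=\Gamma_c\Big(s+\sum_i u_i\,F(\beta_i,x)\Big).\tag{1}$$
A root without a parent corresponds to $s=0$.

Equation (1) is solved block by block, so it also has a unique solution for *real* multiplicities, at any level of the tree. For a fixed finite list of multiplicity variables, $F$ is regular in those variables and $s$. It is polynomial if the GNN is. In particular, $F(\tau(k),s)$ is regular in $(k,s)$ for every pumping family.

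Fix a color $c$, and let $S=\{s\in\mathbb R^W:s_0=e_c\}$. Let $\mathcal A$ and $\mathcal B$ be nonempty sets of trees. The GNN *confuses* $\mathcal A$ with $\mathcal B$ if it makes the same decision at the roots of two trees such that:

- both roots have color $c$ and degree at least 2;
- all branches of the first tree are in $\mathcal A$;
- one branch of the second tree is in $\mathcal B$, and the others are in $\mathcal A$.

**Lemma 4.1 (Exchange).** *Let $V,V'$ be finite-dimensional spaces of real functions on $\mathcal A\cup\mathcal B$. Suppose that:*

*(a) for every $s\in S$ we have $F(\cdot,s)=P_s/q_s$, where the coordinates of $P_s$ are in $V$, and $q_s\in V'$ is positive;*

*(b) every $f\in V$ that vanishes on $\mathcal A$ vanishes on $\mathcal B$;*

*(c) every $f\in V'$ that vanishes on $\mathcal B$ vanishes on $\mathcal A$.*

*Then the GNN confuses $\mathcal A$ with $\mathcal B$.*

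*Proof.* Choose $\alpha_1,\dots,\alpha_L\in\mathcal A$ whose evaluation functionals on $V+V'$ span those of all of $\mathcal A$. Choose $\beta_1,\dots,\beta_J\in\mathcal B$ likewise. By (b) and (c), there are constants $\kappa_{ji}$ and $\eta_{ij}$ with
$$f(\beta_j)=\sum_i\kappa_{ji}f(\alpha_i)\quad(f\in V),\qquad f(\alpha_i)=\sum_j\eta_{ij}f(\beta_j)\quad(f\in V').$$
Given $s\in S$, choose $j$ to maximize $q_s(\beta_j)$. The first identity gives
$$F(\beta_j,s)=\sum_i\lambda_iF(\alpha_i,s),\qquad \lambda_i=\kappa_{ji}\,\frac{q_s(\alpha_i)}{q_s(\beta_j)}.\tag{2}$$
The second gives $0<q_s(\alpha_i)/q_s(\beta_j)\le\sum_{j'}|\eta_{ij'}|$. Hence $\|\lambda\|\le C$ for a constant $C$ independent of $s$.

For $u\in\mathbb R^L$, let $\Phi_0(u)$ be the output, minus $1/2$, of a root of color $c$ carrying $u_i$ copies of $\alpha_i$. Define $\Phi_j(u)$ in the same way, with one additional copy of $\beta_j$. Apply (2) to the history $s$ of the root in the computation of $\Phi_0(u)$. This gives
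$$\sum_iu_iF(\alpha_i,s)=F(\beta_j,s)+\sum_i(u_i-\lambda_i)F(\alpha_i,s).$$
So $s$ also solves (1) for the multiplicities on the right. By uniqueness, the two roots have the same history and receive the same sums. Thus for every $u$ there are $j\ge1$ and $\lambda$ with
$$\Phi_0(u)=\Phi_j(u-\lambda),\qquad\|\lambda\|\le C.\tag{3}$$

It remains to return to integer multiplicities. Write $\Phi_j=A_j/B_j$ with polynomials $A_j$ and $B_j>0$. Choose a vector $u$ of positive integers at which the top-degree homogeneous part of every nonzero $A_j$ is nonzero. For a large integer $n$, the numbers $A_j(nu-\lambda)$ and $A_j(nu)$ have the same sign for all $j$ and all $\|\lambda\|\le C$. This also holds when $A_j=0$. Applying (3) at $nu$, we find that $\Phi_0(nu)$ and $\Phi_j(nu)$ have the same sign for some $j\ge1$. These are the two required trees. ∎

Fix a colored path $x_1,\dots,x_a$ with $a\ge1$. For a nonempty finite multiset $\mu$ of trees, let $\mathrm{br}(\mu)$ be this path, rooted at $x_1$, with the members of $\mu$ attached below $x_a$.

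**Lemma 4.2.** *Suppose $T\le2a+2$. There are $r\le W$ and vectors $z(\mu)\in\mathbb R^r$ with the following properties.*

*(i) Let $\mathcal A,\mathcal B$ be nonempty sets of multisets. If the same polynomials vanish on $z(\mathcal A)$ and on $z(\mathcal B)$, then the GNN confuses $\mathrm{br}(\mathcal A)$ with $\mathrm{br}(\mathcal B)$.*

*(ii) For every pumping family there is a regular map $\Psi$ such that, when $\mu$ consists of $u_i$ copies of $\tau(k_i)$ for $i=1,\dots,n$, the vector $z(\mu)$ solves*
$$z=\sum_{i=1}^nu_i\,\Psi(k_i,z).\tag{4}$$
*For all $(u,k)\in\mathbb R^{2n}$, this equation has a unique solution, which is regular in $(u,k)$.*

*Proof.* Give $x_1$ a parent with history $s\in S$. Let $z(\mu)$ list the sums of the embeddings of the children of $x_a$ at the times $0\le t\le T-a-1$. These children are at distance $a+1$ from the parent of $x_1$, so at time $t$ they depend only on the blocks $s_0,\dots,s_{t-a-1}$ of $s$. Since $t\le a+1$ and $s_0=e_c$, the vector $z(\mu)$ does not depend on $s$.

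A sum of time-$t$ embeddings received by $x_a$ first affects $x_1$ at time $t+a$. Sums later than time $T-a-1$ therefore do not affect the history of $x_1$. Running the GNN on the path alone, with inputs $s$ and $z$ and with the later sums set to zero, gives a regular map $R$ such that
$$F(\mathrm{br}(\mu),s)=R(z(\mu),s)\qquad(s\in S).$$
For (i), apply Lemma 4.1 with $V=V'$ the space of functions $f\circ z$, where $f$ ranges over the polynomials of degree at most $D$. Here $D$ bounds the degrees of the numerator and denominator of $R$.

For (ii), let $x(z)$ be the history of $x_a$ in this run on the path, with $s=(e_c,0,\dots,0)$. Let $\Psi(k,z)$ consist of the blocks $t\le T-a-1$ of $F(\tau(k),x(z))$. Then (4) holds. Block $t$ of $\Psi$ depends only on earlier blocks of $z$, which gives uniqueness and regularity. ∎

**Proposition 4.3.** *Let $\tau(k)$ be a pumping family, let $I$ be an infinite set of positive integers, and let $m\ge1$. Suppose that $T\le2m$ or that the GNN is polynomial. Then the GNN makes the same decision at the roots of two trees such that:*

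- *in both, every vertex of depth less than $m$ has color $c$ and degree at least 2;*
- *in the first, every subtree at depth $m$ is some $\tau(k)$ with $k\in I$;*
- *in the second, some subtree at depth $m$ is $\tau(0)$.*

*Proof.* **Case 1: $m\ge2$ and $T\le2m$.** Use a path of $a=m-1$ vertices of color $c$. Let $\mathcal A$ consist of the nonempty multisets of trees $\tau(k)$ with $k\in I$. Let $\mathcal B$ consist of the multisets of trees $\tau(k)$, $k\in I\cup\{0\}$, that contain $\tau(0)$.

Suppose a polynomial $f$ vanishes on $z(\mathcal A)$. For each $n$, the regular function $f\circ z$ of $(u,k)\in\mathbb R^{2n}$ vanishes on $\mathbb Z_{>0}^n\times I^n$, hence everywhere. So $f$ vanishes on $z(\mathcal B)$.

Conversely, suppose $f$ vanishes on $z(\mathcal B)$, and let $\mu\in\mathcal A$. Add $u$ copies of $\tau(0)$ to $\mu$. The value of $f\circ z$ is regular in $u$ and vanishes at every integer $u\ge1$, so it vanishes at $u=0$. Lemma 4.2(i) now gives the two trees.

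**Case 2: $m=1$ and $T\le2$.** Here $F(\tau(k),s)$ does not depend on $s\in S$. Let $V$ be spanned by its coordinates, which are regular functions of $k$, and let $V'$ be the constants. Lemma 4.1 applies to $\mathcal A=\{\tau(k):k\in I\}$ and $\mathcal B=\{\tau(0)\}$.

**Case 3: the GNN is polynomial.** Let $\beta(k)$ be $\tau(k)$ placed below a path of $m-1$ vertices of color $c$. Then $F(\beta(k),s)$ is a polynomial in $(k,s)$, of degree $D$, say. Let $V$ be the polynomials in $k$ of degree at most $D$, and $V'$ the constants. Lemma 4.1 applies to $\{\beta(k):k\in I\}$ and $\{\beta(0)\}$. ∎

*Proof of Theorem 3.2(1).* Apply Proposition 4.3 with one color, $m=d-1$, $I=\mathbb Z_{>0}$, and $\tau(k)$ the star with $k$ leaves, rooted at its center. In the first tree, every vertex within distance $d-1$ of the root has degree at least 2. The second has a vertex of degree 1 at depth $d-1$. So $Q_d$ separates the two trees and the GNN does not. ∎

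*Proof of Theorem 3.6(2).* Since $\psi$ is not persistent, there is a pumping family in which $\tau(0)$ satisfies $\psi$ and $\tau(k)$ fails it for all $k$ in an infinite set $I$. Apply Proposition 4.3 with $c=\mathsf{Wire}$. The first tree fails $\psi^{[m]}$ and the second satisfies it. ∎

For the width bound, the polynomial equations coincide for reasons of dimension.

**Lemma 4.4.** *Let $\Psi:\mathbb R\times\mathbb R^r\to\mathbb R^r$ and $z:\mathbb R^K\to\mathbb R^r$ be regular, and suppose $z(k)$ is the unique solution of $z=\sum_{i=1}^K\Psi(k_i,z)$. Let $H=\{k:k_K=0\}$. If $K>2r$, every polynomial that vanishes on $z(H)$ vanishes on $z(\mathbb R^K)$.*

*Proof.* Let $f$ be a counterexample. Write $f\circ z=k_K^{\,e}\,g$, where $g$ is regular and not identically zero on $H$. Let $\mathbb F\subset\mathbb R$ be the field generated by the coefficients of $\Psi$, $z$ and $g$. Choose $k^*\in H$ whose first $K-1$ coordinates are algebraically independent over $\mathbb F$. Then $g(k^*)\ne0$, so near $k^*$ the function $f\circ z$ vanishes only on $H$.

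Put $z^*=z(k^*)$. The field $\mathbb F(z^*)$ has transcendence degree at most $r$ over $\mathbb F$, and $K-1\ge2r$. Hence some $r$ of the first $K-1$ coordinates, say $k_1^*,\dots,k_r^*$, are algebraically independent over $\mathbb F(z^*)$.

Let $\gamma(x)=\Psi(x,z^*)$. Let $U$ be the span of the vectors $\gamma'(x)$ for $x\in\mathbb R$, and let $\rho=\dim U\le r$. Every difference $\gamma(x)-\gamma(x')$ lies in $U$. Some $\rho\times\rho$ minor of $(\gamma'(X_1),\dots,\gamma'(X_\rho))$ is a nonzero rational function over $\mathbb F(z^*)$. Therefore $\gamma'(k_1^*),\dots,\gamma'(k_\rho^*)$ is a basis of $U$.

By the inverse function theorem, for small $\varepsilon\ne0$ there are $k_1,\dots,k_\rho$, tending to $k_1^*,\dots,k_\rho^*$ as $\varepsilon\to0$, such that
$$\sum_{i\le\rho}\big(\gamma(k_i)-\gamma(k_i^*)\big)=\gamma(0)-\gamma(\varepsilon).$$
Put $k_K=\varepsilon$, and $k_i=k_i^*$ for $\rho<i<K$. Then $\sum_i\Psi(k_i,z^*)=z^*$, so $z(k)=z^*$ and $f(z(k))=0$. But $k$ is close to $k^*$ and lies outside $H$, a contradiction. ∎

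*Proof of the lower bounds in Theorem 3.7.* (1) Suppose $T\le2m+2$ and $K>2W$. Take $c=\mathsf{Wire}$ and $a=m$, where $x_1,\dots,x_{m-1}$ are wire vertices and $x_m$ is not. Let $\mu$ consist of $K$ non-wire stars with $k_1,\dots,k_K$ leaves. After the wire vertices are deleted, $x_m$ satisfies $\Diamond_{\ge K}\Diamond_{\ge2}\top$ exactly when all $k_i\ge1$.

Let $\mathcal A$ be given by $k_K=0$, and $\mathcal B$ by all $k_i\ge1$. A polynomial that vanishes on $z(\mathcal B)$ vanishes on $z(\mathbb R^K)$. One that vanishes on $z(\mathcal A)$ vanishes on $z(H)$, hence on $z(\mathbb R^K)$ by Lemma 4.4. By Lemma 4.2(i), the GNN makes the same decision on a negative and a positive instance.

(2) Let $\tau(k)$ be the star with $k$ leaves, and fix $s\in S$. Compute $F(\tau(k),s)$ by following the center and one leaf. Keep all values obtained so far as fractions in $k$ over a common positive denominator, and let $D$ bound all their degrees. Initially $D=0$, and the operations change it as follows.

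- Affine operations preserve $D$.
- Multiplying the embedding of the leaf by $k$ raises $D$ by at most 1. This happens at most $T$ times.
- Applying an activation multiplies $D$ by at most $\delta+1$. This happens at most $2\nu$ times.

So condition (a) of Lemma 4.1 holds with $V=V'$ the polynomials in $k$ of degree at most $T(\delta+1)^{2\nu}$. If this degree is less than $K-1$, then (b) and (c) hold for $\mathcal A=\{\tau(k):0\le k\le K-2\}$ and $\mathcal B=\{\tau(k):k\ge K-1\}$. The query $\Diamond\Diamond_{\ge K}\top$ separates the two resulting trees, a contradiction. ∎

**Remark 4.5.** On directed graphs, with sums taken over out-neighbors, $F(\beta,s)$ does not depend on $s$. Case 2 of Proposition 4.3 then applies for every $T$. Thus no rational GNN expresses $\Box\Diamond\top$ on directed trees.

## 5. Matching constructions

*Proof of Theorem 3.2(2).* We have $\sigma(x)-\sigma(-x)=2x^3$ and $\sigma(x)+\sigma(-x)=2/(1+x^2)$. Finite differences of $x^3$ give $x^2$ and $x$, and squares give products. Networks with activation $\sigma$ therefore compute every composition of polynomial maps and $x\mapsto1/(1+x^2)$.

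Let $\phi$ have modal depth $d$, largest threshold $K$, and $|\phi|$ nodes in its syntax tree. Put $C=\max(K^K,4|\phi|)$ and
$$M_0(v)=C+\deg v,\qquad M_{i+1}(v)=M_i(v)+\sum_{w\in N(v)}M_i(w)^4 .$$
Then $M_i(v)\ge C+\deg v$, and $M_{i+1}(w)\ge M_i(v)^4$ for adjacent $v,w$. For $i<d$, iteration $i+1$ computes $M_i$. Each vertex keeps these values and its color.

For $j=1,\dots,d$, iteration $d-1+j$ will compute a number $x^j_\psi(v)\in[0,1]$ for each subformula $\psi$ of modal depth at most $j$, such that
$$|x^j_\psi(v)-\psi(v)|\le 1/M_{d-j}(v).\tag{5}$$
Here $\psi(v)\in\{0,1\}$ is the truth value. For $j=0$ we use exact truth values, which are linear in the color vector.

Fix $j\ge1$ and write $M=M_{d-j}(v)$. This value is available in iteration $d-1+j$; for $j=1$ it is computed inside the same combination network. Let $\psi=\Diamond_{\ge L}\chi$, let $n$ be the number of neighbors satisfying $\chi$, and put $\tilde n=\sum_{w\in N(v)}x^{j-1}_\chi(w)$. By induction,
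$$|\tilde n-n|\le(\deg v)\,M^{-4}\le M^{-3}.$$
With $p(X)=X(X-1)\cdots(X-L+1)$, set
$$x^j_\psi(v)=1-\frac1{1+M^2p(\tilde n)^2}.$$
If $n<L$, then $|p(\tilde n)|\le L^LM^{-3}\le M^{-2}$. If $n\ge L$, then $p(\tilde n)\ge1/2$. In both cases the error is at most $4M^{-2}$.

Evaluate colors and $\top$ exactly, negation by $1-x$, and conjunction by $xy$. Errors at most add, so they stay within $4|\phi|M^{-2}\le1/M$. This proves (5). After $2d-1$ iterations, $x^d_\phi$ has error at most $1/4$. ∎

**Remark 5.1.** Two small changes to the model remove the factor of two, so Theorem 3.2(1) cannot be extended to them.

*Global readout.* If a sum over all vertices is available, the first iteration reveals $|G|$. Taking $M_i=(C+|G|)^{4^i}$ in the proof above gives $d$ iterations.

*Other analytic activations.* If both $x^2$ and the sigmoid are available, $d+1$ iterations suffice. From iteration 2 on, each vertex knows $M(v)=2+\sum_{w\in N(v)}\deg w$. Each connective or modality tests the sign of a number $x\in\mathbb Z+\frac12$ that is affine in truth values. Replace the test by $\mathrm{Sigmoid}(16M(v)x)$. If the values at each vertex $w$ have error at most $1/(4M(w))$, then $x$ has error at most $1/4$. The new error is then at most $e^{-4M(v)}\le1/(4M(v))$.

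Persistent queries avoid the round trip because they can be evaluated without error. Let $\mathcal T_h$ be the set of trees of height at most $h$. Let $\mathcal P_h$ be the $\mathbb Q$-algebra of functions on $\mathcal T_h$ generated by the indicators of the root color and, for $h\ge1$, by the functions
$$\Sigma f(\tau)=\sum_{\beta\text{ branch of }\tau}f(\beta),\qquad f\in\mathcal P_{h-1}.$$

**Lemma 5.2.** *If a GC2 query $\psi$ is persistent, then the trees of $\mathcal T_h$ that fail $\psi$ form the zero set of some $f\in\mathcal P_h$.*

The proof is in Appendix A.

*Proof of Theorem 3.6(1).* Take $f$ from Lemma 5.2. After squaring it and clearing denominators, we may assume that its values are nonnegative integers.

Let $U_h(v)$ be the tree of non-backtracking walks of length at most $h$ from $v$. It is the ball of radius $h$ in the universal cover, so it satisfies the same formulas of modal depth at most $h$ as $v$. For $u\in N(v)$, let $U_h(v;u)$ be this tree without the branch through $u$. Let $\mathcal G_h$ be the algebra of vertex functions that are polynomials in the time-$h$ embedding of some polynomial GNN.

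We claim that for every $g\in\mathcal P_h$, the function $v\mapsto g(U_h(v))$ is in $\mathcal G_h$, and $g(U_h(v;u))$ is a finite sum $\sum_ia_i(v)b_i(u)$ with $a_i,b_i\in\mathcal G_h$. It suffices to check this on generators, and it is clear for colors. If $g(U_{h-1}(w;v))=\sum_ia_i(w)b_i(v)$ with $a_i,b_i\in\mathcal G_{h-1}$, then
$$\Sigma g(U_h(v))=\sum_ib_i(v)\sum_{w\in N(v)}a_i(w),\qquad \Sigma g(U_h(v;u))=\Sigma g(U_h(v))-\sum_ia_i(u)b_i(v).$$
The claim follows by induction on $h$.

Run the resulting GNN for $f$, with wire vertices contributing zero to all sums. After $h$ iterations we have a nonnegative integer $y_0(v)$, set to zero on wire vertices, that is positive exactly when $\psi^{[0]}$ holds. Then compute
$$y_{j+1}(v)=\mathsf{Wire}(v)\sum_{w\in N(v)}y_j(w)\tag{6}$$
for $m$ more iterations. The result is at least 1 if $\psi^{[m]}$ holds, and 0 otherwise. ∎

*Proof of the upper bounds in Theorem 3.7(1).* The palette consists of $\mathsf{Wire}$ and one other color, and every vertex keeps its wire indicator. In the first iteration, a non-wire vertex with $n$ non-wire neighbors computes $x=n(n-1)$ and stores $x,x^2,\dots,x^K$. Wire vertices store zeros.

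In the second iteration, a non-wire vertex uses Newton's identities to obtain the $K$-th elementary symmetric function of its neighbors' values $x$. This integer is positive exactly when at least $K$ of those values are. Then apply (6) $m$ times. This takes $d$ iterations and total width at most $K+2d$.

With $2d-1$ iterations, the construction for Theorem 3.2(2) stores $O(d)$ numbers per iteration, whatever $K$ is. ∎

## 6. Discussion and open problems

On undirected graphs, rational GNNs express all of GC2, as ReLU GNNs do. They pay for it with almost twice as many iterations in the worst case, and with a size that grows with the counting thresholds. The extra iterations only tell distant vertices how precise to be. This is why a global readout nearly halves the number of iterations for the purely local query $Q_d$. Our results concern exact arithmetic on graphs of unbounded degree, and they do not address training.

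**Question 1:** How many neurons does a rational GNN with activations of bounded degree need for $\Diamond\Diamond_{\ge K}\top$? For a fixed number of iterations, Theorem 3.7 gives $\Omega(\log K)$, while evaluating $X(X-1)\cdots(X-K+1)$ directly takes $O(K)$.

**Question 2:** Can the least number of iterations of a rational GNN expressing a given GC2 query be computed from the query?

**Question 3:** Does the factor of two remain when sum and max aggregation are both available?

## Appendix A. Proof of Lemma 5.2

Call $X\subseteq\mathcal T_h$ *closed* if, for every pumping family in $\mathcal T_h$ with $\tau(k)\in X$ for infinitely many $k$, we have $\tau(0)\in X$. These are the closed sets of a topology, and $\overline X$ denotes the closure.

Call $X$ *algebraic* if it is the zero set of some $f\in\mathcal P_h$. Finite unions and intersections of algebraic sets are algebraic. Algebraic sets are closed, because $f(\tau(k))$ is a polynomial in $k$.

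Let $K\ge1$ bound the thresholds in $\psi$. The *type* of a tree in $\mathcal T_h$ consists of its root color and, if $h\ge1$, the number of its branches of each type in $\mathcal T_{h-1}$, capped at $K$. There are finitely many types. Call a union of types *definable*.

The trees that fail $\psi$ form a definable set. To see this, take two trees of the same type, and relate two vertices if the subtrees along their paths from the root have the same sequence of types. Related vertices have equal colors, related parents, and equal capped numbers of children of each type. By induction on formulas, they agree on every formula with thresholds at most $K$.

This set is also closed, since $\psi$ is persistent. So Lemma 5.2 follows from part (i) of the next lemma.

**Lemma A.1.** *Let $X,X'\subseteq\mathcal T_h$ be definable.*

*(i) The set $\overline X$ is algebraic.*

*(ii) If $\overline X\cap\overline{X'}=\emptyset$, some $g\in\mathcal P_h$ equals 1 on $\overline X$ and 0 on $\overline{X'}$.*

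We use Hall's theorem combined with that of Mendelsohn and Dulmage [MD58]. In a finite bipartite graph with some vertices marked, a matching covering all marked vertices exists if and only if every set $J$ of marked vertices on one side has at least $|J|$ neighbors.

*Proof.* We use induction on $h$, the case $h=0$ being trivial. Closure commutes with finite unions, and separators $g_{ij}$ for pairs of types combine into $1-\prod_i(1-\prod_jg_{ij})$. We may therefore assume that $X$ and $X'$ are single types. We may also fix the root color, since $\mathcal P_h$ contains the color indicators.

List with multiplicity the branch types that occur fewer than $K$ times in $X$, as $X_1,\dots,X_p$. Call the indices $1,\dots,p$ *slots*. Let $X_\infty$ be the union of the branch types that occur at least $K$ times. Put $Z_i=\overline{X_i}$, $Z_\infty=\overline{X_\infty}$ and $Z_J=\bigcup_{i\in J}Z_i$.

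Let $C$ be the set of trees whose multiset of branches agrees outside $Z_\infty$ with some multiset $\{\!\{\beta_1,\dots,\beta_p\}\!\}$, where $\beta_i\in Z_i$. Clearly $X\subseteq C$.

**Claim 1: $C\subseteq\overline X$.** If all branches but one are fixed, the choices of the last branch that put the tree in $\overline X$ form a closed set. Apply this to one branch at a time, starting from the members of $X$. It follows that $\overline X$ contains every tree whose branches can be partitioned into one member of each $Z_i$ and at least $K$ members of the closure of each type in $X_\infty$.

Now let $\tau\in C$, with witnesses $\beta_i$. At the root, add copies of each $\beta_i$ that lies in $Z_\infty$, and of one tree of each type in $X_\infty$. Whenever all the added multiplicities are at least $K$, the result is in $\overline X$. Since $\overline X$ is closed, we can set these multiplicities to zero one after another. Hence $\tau\in\overline X$.

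**Claim 2: $C$ is algebraic.** Call a slot $i$ *forced* if $Z_i\cap Z_\infty=\emptyset$. Join a branch outside $Z_\infty$ to slot $i$ if it lies in $Z_i$. A tree is in $C$ exactly when some matching covers all such branches and all forced slots. Equivalently:

- (H1) for every set $J$ of slots, at most $|J|$ branches lie outside $Z_\infty\cup\bigcup_{i\notin J}Z_i$;
- (H2) for every nonempty set $J$ of forced slots, at least $|J|$ branches lie in $Z_J$.

For $g\in\mathcal P_{h-1}$, let $e_j(g)$ be the $j$-th elementary symmetric function of the values of $g$ on the branches. By Newton's identities, $e_j(g)\in\mathcal P_h$. Condition (H1) reads $e_{|J|+1}(f^2)=0$, where $f$ has zero set $Z_\infty\cup\bigcup_{i\notin J}Z_i$. Such an $f$ exists by induction.

To handle (H2), put $E_g(t)=\sum_{j=0}^p(-1)^je_j(g)t^j$. If at most $p$ branches have $g\ne0$, then
$$E_g(t)=\prod_{\beta\text{ branch}}\big(1-t\,g(\beta)\big).\tag{7}$$
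By induction, choose $g_0$ equal to 1 on $Z_J$ and 0 on $Z_\infty$, and choose $f$ with zero set $Z_J$. Then
$$g=1-(1-g_0)^2-g_0^2f^2$$
vanishes on $Z_\infty$ and equals 1 exactly on $Z_J$. Under (H1), at most $p$ branches lie outside $Z_\infty$, so (7) applies. Condition (H2) then says that $E_g$ and its first $|J|-1$ derivatives vanish at $t=1$. These are equations in $\mathcal P_h$, which proves Claim 2.

The two claims give $\overline X=C$, and hence (i).

For (ii), use primes for the data of $X'$, and put $U=Z_\infty\cup Z'_\infty$. Join slot $i$ of $X$ to slot $j$ of $X'$ if $Z_i\cap Z'_j\ne\emptyset$. On both sides, mark the slots whose sets are disjoint from $U$.

Suppose a matching covers all marked slots. Choose a common tree for each matched pair, and for each unmatched slot choose a member of its set that lies in $U$. This gives two multisets $\mu,\mu'$ that agree outside $U$. The tree whose branches agree with $\mu$ outside $Z_\infty$, and with $\mu'$ inside $Z_\infty$, lies in $C\cap C'$. This is a contradiction.

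So, after exchanging $X$ and $X'$ if necessary, some set $J$ of marked slots of $X$ has fewer than $q=|J|$ neighbors. By induction, choose $g$ equal to 1 on $Z_J$, and equal to 0 on $U$ and on every $Z'_j$ disjoint from $Z_J$.

On $C$, at most $p$ branches have $g\ne0$ and at least $q$ have $g=1$. By (7), $(1-t)^q$ divides $E_g$. On $C'$, fewer than $q\le p$ branches have $g\ne0$, so $E_g$ has degree less than $q$ and constant term 1.

The constant term of the remainder of $E_g$ modulo $(1-t)^q$ is a rational linear combination of the $e_j(g)$. It therefore belongs to $\mathcal P_h$, and it equals 0 on $C$ and 1 on $C'$. Either this function or one minus it is the required separator. ∎
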